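Claude

*Autonomous unpublished manuscript*

MATHEMATICS

# ON THE CONVERGENCE OF THE COEFFICIENTS IN COORDINATE DESCENT IN THE SPACES $L_p$

**Abstract.** Cyclic coordinate descent with exact minimization is applied to best approximation in real $L_p(0,1)$, $1<p<\infty$, by a finite and possibly linearly dependent system. We prove that the coefficients converge for all data if and only if $p>4/3$. For $p\le 4/3$ there is a system of five functions for which a coefficient tends to infinity. For $p\ne 4/3,\,2$ we find the exact worst-case exponent of convergence or growth.

Let $y$ and $y_1,\dots,y_n\neq0$ be elements of a real space $L_p$, $1<p<\infty$, over an arbitrary measure space, and let

$$\Delta(P)=\Big\|y-\sum_1^n\alpha_iy_i\Big\|,\qquad P=(\alpha_1,\dots,\alpha_n).\tag{1}$$

The $y_i$ may be linearly dependent. A *cycle* of coordinate descent consists of $n$ steps, the $i$-th of which adds to $\alpha_i$ the number $t_i$ that minimizes $\Delta$. Denote by $P_k$ the point obtained after $k$ cycles, by $z_k$ its residual $y-\sum\alpha_iy_i$, and by $\ell_k=\sum|t_i|$ the length of the cycle from $P_k$ to $P_{k+1}$.

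V. V. Ivanov (¹) studied the convergence of $\Delta(P_k)$ and noted in closing that in Hilbert space the points $P_k$ themselves converge. We ask for which $p$ this remains true.

The residuals are known to converge to the optimal one (²); for a linear rate under a regularity condition see (³). For a dependent system this does not control the coefficients. Luo and Tseng (⁴) proved convergence of the points for functions $g(AP)$, where $A$ is any matrix without zero columns and $g$ is strictly convex, twice continuously differentiable, and has positive definite Hessian at the solution; see also (⁵). For (1) this Hessian may be degenerate when $p>2$ and infinite when $p<2$. For general smooth convex functions the points need not converge (⁶).

We obtain the following answer. *For $p>4/3$ one always has $\sum\ell_k<\infty$, so that $P_k$ converges to a minimum point of $\Delta$. For $1<p\le4/3$ there are data in $L_p(0,1)$ for which $|P_k|\to\infty$.*

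Put $p'=p/(p-1)$, $\varphi(u)=|u|^{p-2}u$ and $\langle f,v\rangle=\int fv$. The letters $c,C$ denote positive constants, and $\asymp$ denotes a two-sided estimate. An element $z$ has least norm in $z+U$, where $U$ is a subspace, exactly when $\langle\varphi(z),\cdot\rangle$ vanishes on $U$. We use the elementary relations, for real $u\ne v$,

$$\frac{\varphi(u)-\varphi(v)}{u-v}\asymp\frac{|u|^p-|v|^p-p\varphi(v)(u-v)}{(u-v)^2}\asymp(|u|+|v|)^{p-2}.\tag{2}$$

Also, for $E_k\ge0$ and $\gamma>0$,

$$E_k-E_{k+1}\ge cE_k^{1+\gamma}\ \text{ for all }k\quad\Longrightarrow\quad E_k\le(c\gamma k)^{-1/\gamma},\tag{3}$$

since $E_k^{-\gamma}$ increases each time by at least $c\gamma$.

**1. Estimate of the path length for $p\le2$.** Put

$$\theta=\frac{4-3p}{4-2p}.$$

**Theorem 1.** *If $1<p<2$, then $\sum_{k\le j<2k}\ell_j=O(k^\theta)$. Consequently,*

$$\sum_{j\ge k}\ell_j=O(k^\theta)\ \ (p>\tfrac43),\qquad |P_k|=O(\log k)\ \ (p=\tfrac43),\qquad |P_k|=O(k^\theta)\ \ (p<\tfrac43).$$

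*If $p=2$, then $\ell_k$ tends to zero geometrically.*

Proof. We use an energy estimate of the kind familiar from subspace correction methods (⁷). Let $\|z\|,\|z'\|\le\|z_0\|$ and $\langle\varphi(z'),z-z'\rangle=0$. By (2),

$$\|z\|^p-\|z'\|^p\asymp\int(|z|+|z'|)^{p-2}(z-z')^2\asymp\langle\varphi(z)-\varphi(z'),z-z'\rangle .$$

Hölder's inequality and the bound $|\varphi(u)-\varphi(v)|\le C|u-v|^{p-1}$ therefore give

$$\|z-z'\|^2+\|\varphi(z)-\varphi(z')\|_{p'}^{p'}\le C(\|z\|^p-\|z'\|^p).\tag{4}$$

Let $z^*$ be the optimal residual, $E_k=\|z_k\|^p-\|z^*\|^p$ and $D_k=E_k-E_{k+1}$. Applying (4) to each step, we get $\ell_k^2\le CD_k$. Since $\langle\varphi(z),y_i\rangle$ vanishes after the $i$-th step, we also get $|\langle\varphi(z_k),y_i\rangle|\le CD_k^{1/p'}$. By convexity and (4),

$$E_k\le p\langle\varphi(z_k),z_k-z^*\rangle\le CD_k^{1/p'}\|z_k-z^*\|\le CD_k^{1/p'}E_k^{1/2}.$$

Thus $D_k\ge cE_k^{p'/2}$, which settles $p=2$. For $p<2$, (3) gives $E_k=O(k^{2\theta-1})$, and $\sum_{k\le j<2k}\ell_j\le C(kE_k)^{1/2}=O(k^\theta)$. Summation over dyadic intervals completes the proof.

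**2. Estimate of the path length for $p>2$.** Here a long step may lower $\Delta$ very little, because the residual may be small on the support of $y_i$. We therefore measure progress on all unions of supports at once. Constants in this part depend only on $p$ and on the subspaces and elements $y_i$ involved.

The gradient of $\frac12\|z\|^2$ is $G(z)=\|z\|^{2-p}\varphi(z)$, with $G(0)=0$. Differentiating again, we find for $z\ne0$

$$0\le\frac{d^2}{dt^2}\,\frac{\|z+tv\|^2}{2}\bigg|_{t=0}\le(p-1)\|z\|^{2-p}\int|z|^{p-2}v^2\le(p-1)\|v\|^2.\tag{5}$$

In particular, $G$ is Lipschitz.

**Lemma 1.** *Let $U\subset W$ be finite-dimensional subspaces of $L_p$, $p>2$. For $z\in W$ let $z^*$ be the element of least norm in $z+U$, let $\Lambda(z)=\|z\|^2-\|z^*\|^2$, and let $g(z)$ be the norm of $\langle G(z),\cdot\rangle$ on $U$. Then for all $z,v\in W$*

$$\Lambda(z)\le C\|z\|^{2-p'}g(z)^{p'},\tag{6}$$

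$$\Lambda(z+v)-\Lambda(z)\le Cg(z)\|v\|+Q,\qquad Q=\|z+v\|^2-\|z\|^2-2\langle G(z),v\rangle.\tag{7}$$

Proof. We may assume $z\neq0$. Put $u=z-z^*$ and $g=g(z)$. By convexity, $\Lambda(z)\le2g\|u\|$. By (2),

$$c\|u\|^p\le\langle\varphi(z)-\varphi(z^*),u\rangle\le\|z\|^{p-2}g\|u\|.$$

These two inequalities give (6). The first also gives $\|z\|-\|z^*\|\le4g$.

We next show that

$$|\langle\varphi(z)-\varphi(z^*),v\rangle|\le C\|z\|^{p-2}g\|v\|,\qquad v\in W.\tag{8}$$

If $W$ contains nonzero elements $v_1,v_2$ with $v_1v_2=0$ almost everywhere, split the measure space into $\{v_1=0\}$ and $\{v_1\ne0\}$. The restriction of $W$ to either part has smaller dimension. Repeating this, we reach a finite partition $\{\Omega_j\}$ such that no space $W_j=W|_{\Omega_j}$ contains such a pair. Write $\|\cdot\|_j$ for the norm of $L_p(\Omega_j)$. By compactness of the unit sphere,

$$\int_{\Omega_j}|v_1|^{p-2}v_2^2\ge c\|v_1\|_j^{p-2}\|v_2\|_j^2,\qquad v_1,v_2\in W.$$

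Let $\xi_j$ be the functional defined on $W_j$ by $\varphi(z)-\varphi(z^*)$, and let $\omega_j=(\|z\|_j+\|z^*\|_j)^{p-2}$. By (2), $\|\xi_j\|\le C\omega_j\|u\|_j$ and $\xi_j(u)\ge c\,\omega_j\|u\|_j^2$. Hence

$$\xi_j(u)\ge c\|\xi_j\|\,\|u\|_j>0\quad\text{whenever }\xi_j\ne0.\tag{9}$$

The norm of $\sum\xi_j$ on $U$ is $\|z\|^{p-2}g$. We now adapt Stewart's argument for weighted projections (⁸). Suppose (8) fails along a sequence of points $z$. Divide the $\xi_j$ by $\max_j\|\xi_j\|$ and pass to a subsequence. We obtain limits $\bar\xi_j$, not all zero, whose sum vanishes on $U$. For a sufficiently late term of the sequence, (9) gives $\bar\xi_j(u)>0$ for every $j$ with $\bar\xi_j\ne0$. Since $u\in U$, this is a contradiction, and (8) is proved.

Now write

$$G(z)-G(z^*)=\|z\|^{2-p}\big(\varphi(z)-\varphi(z^*)\big)-\big[1-(\|z^*\|/\|z\|)^{p-2}\big]G(z^*).$$

The last term has norm at most $C(\|z\|-\|z^*\|)\le Cg$. Thus $G(z)-G(z^*)$ has norm at most $Cg$ on $W$. Finally, $\|(z+v)^*\|^2\ge\|z^*\|^2+2\langle G(z^*),v\rangle$ by convexity, and (7) follows. The lemma is proved.

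For a nonempty $I\subset\{1,\dots,n\}$ let $S_I=\bigcup_{i\in I}\{y_i\neq0\}$, let $N_I(z)$ be the norm of $z$ in $L_p(S_I)$, and let $U_I$ be the span of the $y_i$, $i\in I$. Put

$$\Lambda_I(z)=N_I(z)^2-\min_{u\in U_I}N_I(z+u)^2.$$

Lemma 1 applies in $L_p(S_I)$, with $U=U_I$ and with $W$ spanned by the restrictions of $y,y_1,\dots,y_n$. Denote the corresponding function $g$ by $g_I$.

Consider one cycle, of length $\ell>0$, with successive residuals $z^0,\dots,z^n$. Since $G$ is Lipschitz and $\langle\varphi(z^i),y_i\rangle=0$,

$$g_I(z^h)\le C\ell,\qquad 0\le h\le n.\tag{10}$$

Put $\mu_h=N_{\{h\}}(z^{h-1})$. Throughout step $h$ we have $N_{\{h\}}\le\mu_h$, so $\|t_hy_h\|\le2\mu_h$. Steps with $t_h=0$ may be ignored.

Let $h\in I$. By (2), step $h$ lowers $N_I^p$ by at least $ct_h^2\int|z^{h-1}|^{p-2}y_h^2$. Since $y_h\ne0$ on $S_{\{h\}}$, compactness shows that this is at least $ct_h^2\mu_h^{p-2}$. Also $A^p-B^p\le\frac p2A^{p-2}(A^2-B^2)$ for $A\ge B\ge0$. Hence the step lowers $\Lambda_I$ by an amount

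$$\delta_{I,h}\ge ct_h^2\big(\mu_h/N_I(z^{h-1})\big)^{p-2}.\tag{11}$$

Put $\delta_I=\sum_{h\in I}\delta_{I,h}$ and $D_I=\sum_{J\supsetneq I}\delta_J$.

**Lemma 2.** *For every $\varepsilon>0$, a step $m\notin I$ increases $\Lambda_I$ by at most $\varepsilon\ell^2+C_\varepsilon D_I$.*

Proof. Put $N=N_I(z^{m-1})$ and distinguish three cases.

a) $\mu_m\ge N/4$. Then (11) for $I\cup\{m\}$ gives $t_m^2\le CD_I$. By (5), (7) and (10), the increase is at most $C\ell|t_m|\le C\ell\sqrt{D_I}$, which suffices.

b) $\mu_m<N/4$ and $N\le\sqrt\varepsilon\,\ell/2$. The increase is at most $N_I(z^m)^2\le(N+2\mu_m)^2\le\varepsilon\ell^2$.

c) $\mu_m<N/4$ and $N>\sqrt\varepsilon\,\ell/2$. During step $m$ we have $N_I\ge N/2$. By (5), Hölder's inequality and (11), the remainder in (7) satisfies

$$Q\le Ct_m^2(\mu_m/N)^{p-2}\le CD_I.$$

Throughout the cycle, $N_{I\cup\{m\}}\le\frac54N+C\ell\le C_\varepsilon N$. For any $h$, (11) for the set $I\cup\{m,h\}$ therefore gives

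$$t_h^2\min(1,\mu_h/N)^{p-2}\le C_\varepsilon D_I.$$

For $i\in I$, (2) and Hölder's inequality on $S_{\{h\}}\cap S_I$ now yield

$$|\langle\varphi(z^h)-\varphi(z^{h-1}),y_i\rangle|\le C_\varepsilon|t_h|\min(N,\mu_h)^{p-2}\le C_\varepsilon N^{p-2}\sqrt{D_I}.$$

Summing over the steps between $z^i$ and $z^{m-1}$, we get $g_I(z^{m-1})\le C_\varepsilon\sqrt{D_I}$. By (7), the increase is at most $C_\varepsilon\ell\sqrt{D_I}+CD_I$. The lemma is proved.

**Theorem 2.** *If $2<p<\infty$, then, with $C$ independent of $P_0$,*

$$\sum_{j\ge k}\ell_j\le C\,\Delta(P_0)\,(k+1)^{-1/(p-2)},\qquad k\geq 0.$$

Proof. Put $X_r=\sum_{|I|=r}\delta_I$. By (11), $X_1\ge c_0\ell^2$ for some $c_0>0$. By Lemma 2, for every $\varepsilon>0$ the decrease of $\sum_{|I|=r}\Lambda_I$ in one cycle is at least

$$X_r-\varepsilon\ell^2-C(\varepsilon)\sum_{i>r}X_i .$$

Define successively $w_1=1$, $\varepsilon_r=c_0/(2nw_r)$ and $w_{r+1}=\sum_{i\le r}w_iC(\varepsilon_i)$. Take $\varepsilon=\varepsilon_r$ in the $r$-th estimate and add the estimates with weights $w_r$. The terms $X_2,\dots,X_n$ cancel. Hence $H_k=\sum_Iw_{|I|}\Lambda_I(z_k)$ satisfies

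$$H_k-H_{k+1}\ge\tfrac12c_0\ell_k^2.$$

By homogeneity, assume $\|z_0\|=1$. Then $H_0\le C$, and $H_k\le C\ell_k^{p'}$ by (6) and (10). We finish by the usual argument of Łojasiewicz type (⁹). If $H_k=0$, the process has stopped. Otherwise

$$H_k^{1/p}-H_{k+1}^{1/p}\ge p^{-1}H_k^{-1/p'}(H_k-H_{k+1})\ge c\ell_k,$$

so $\sum_{j\ge k}\ell_j\le CH_k^{1/p}$. Moreover $H_k-H_{k+1}\ge cH_k^{2/p'}$, and (3) gives $H_k\le C(k+1)^{-p/(p-2)}$. The theorem is proved.

Remark 1. The exponent is exact. Take $\Delta^p=|s|^p+|1+a|^p+|1-a|^p$, with directions $(-1,-1)$ and $(-1,1)$ in the $(s,a)$-plane, and start from $a=0$ and a small $s>0$. The steps end where $\varphi(1+a)-\varphi(1-a)=\mp\varphi(s)$. So $a$ alternates in sign with $|a|\asymp s^{p-1}$, whence $s_k-s_{k+1}\asymp s_k^{p-1}$ and $s_k\asymp k^{-1/(p-2)}$.

**3. Construction of systems with drifting coefficients.** Let $1<p<2$ and $q=1/(p-1)>1$. We construct a function of $x=(s,a,b,w)$ and descend along

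$$d_1=(-1,-1,0,0),\quad d_2=(0,0,1,0),\quad d_3=(-1,1,0,0),$$
$$d_4=(0,0,-1,-1),\quad d_5=(0,0,0,1).$$

The variable $s$ will decrease slowly while $a$ oscillates with amplitude $\tau\asymp s^q$. On a sparse sequence of scales, this oscillation will drive a circulation around the triangle $d_2+d_4+d_5=0$, of the much larger size $\tau^{p/2}$ up to a slowly decreasing factor. For $p=4/3$ that factor matters, and we need an additional term $T$ that brings each scale into action only temporarily.

Put $\kappa_j=j$ if $p=4/3$ and $\kappa_j=1$ otherwise, and let

$$\sigma_j=2^{-j!},\quad\tau_j=\sigma_j^q,\quad\rho_j=\kappa_j^2\tau_j,\quad\varepsilon_j=\kappa_j\tau_j^{1-p/2},\quad b_j=(\rho_j-\tau_j)/\varepsilon_j .$$

We shall choose first a small $\eta\in(0,1/100)$ and then a large $j_0$. The constants used in making these choices do not depend on $\eta$ or $j_0$. All sums over scales begin at $j_0$. Define

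$$\psi_j(u)=j^{-2}\big[\varphi(u+\rho_j)+\varphi(u-\rho_j)\big],$$

$$R(a,b)=\sum\psi_j(a+\varepsilon_jb),\qquad B(a,b)=b+\sum\varepsilon_j\psi_j(a+\varepsilon_jb).$$

The function $\psi_j$ is odd and increasing. It is Hölder continuous with exponent $p-1$ and constant $Cj^{-2}$, and $\psi_j'(u)\le Cj^{-2}\rho_j^{p-2}$ for $|u|\le\rho_j/2$. Hence

$$|\psi_j(u)|\le Cj^{-2}\rho_j^{p-1-\lambda}|u|^\lambda,\qquad p-1\le\lambda\le1.\tag{12}$$

For large $j_0$ it follows that

$$|R(a,b)-R(0,b)|\le\eta|a|^{p-1},\tag{13}$$

$$|R(0,b)|\le\eta|b|^{2/p'},\qquad|B(a,0)|\le\eta|a|^{p/2},\qquad\sum j^{-2}\varepsilon_j^2\rho_j^{p-2}\le\eta.\tag{14}$$

For the first two estimates in (14), use (12) with $\lambda=2/p'$ and $\lambda=p/2$. In all three the powers of $\tau_j$ cancel, leaving tails of the convergent series with terms $j^{-2}\kappa_j^{1/6}$, $j^{-2}\kappa_j^{1/3}$ and $j^{-2}\kappa_j^{2/3}$, respectively.

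Let $g_j=B(0,b_j)$. If $p\ne4/3$, then $g_j=0$. If $p=4/3$, then (12) and (14) give $0\le g_j\le Cb_j\le Cj\sigma_j^2$. Fix an odd $C^\infty$ function $\Gamma$ that equals $1$ on $[\frac12,3]$ and vanishes outside $\frac14\le|u|\le4$. Put

$$\Theta(u)=\sum g_j\Gamma(u/\sigma_j),\qquad T(u)=\int_0^u\Theta .$$

For large $j_0$ the summands have disjoint supports and $|\Theta'|\le\eta$. Our function is

$$F=\frac{s^2+b^2+w^2}{2}+T(s-b)+\frac{|a|^p}{p}+\sum\frac{|a+\varepsilon_jb+\rho_j|^p+|a+\varepsilon_jb-\rho_j|^p}{pj^2}.\tag{15}$$

It is continuously differentiable, strictly convex and coercive, and

$$F_s=s+\Theta(s-b),\quad F_a=\varphi(a)+R(a,b),\quad F_b=B(a,b)-\Theta(s-b),\quad F_w=w.$$

**Lemma 3.** *For large $j_0$ there are $y\in L_p(0,1)$ and an injective linear map $A:\mathbb R^4\to L_p(0,1)$ such that $p^{-1}\|y-Ax\|^p-F(x)$ is constant in the region $|s|+|b|<1$, $|w|<1$.*

Proof. For an even function $\nu$ with $|\nu(\rho)|\le C(1+|\rho|)^{-p-2}$ put

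$$V_\nu(u)=\frac1p\int_{\mathbb R}|u-\rho|^p\nu(\rho)\,d\rho .$$

This function is even, and $V_\nu''(u)=(p-1)\int|u-\rho|^{p-2}\nu(\rho)\,d\rho$.

We use two classical facts about the Riesz kernel $|u|^{p-2}$, $1<p<2$ (¹⁰). First, the equilibrium potential

$$\int_{-r}^r|u-\rho|^{p-2}(r^2-\rho^2)^{(1-p)/2}d\rho$$

equals, for $|u|<r$, a positive constant independent of $r$. Second, every $f\in C_c^\infty(\mathbb R)$ is the potential of the density $c_p\int(f(\rho)-f(u))|\rho-u|^{-p}du$.

By the first fact, a suitable positive multiple $\nu_0$ of

$$\int_{\max(1,|\rho|)}^\infty(r^2-\rho^2)^{(1-p)/2}r^{-4}dr$$

satisfies $V_{\nu_0}''=1$ on $(-1,1)$. Scaling shows that $\nu_0\asymp(1+|\rho|)^{-p-2}$. By the second fact, $\Gamma'=V_{\nu_1}''$ for an even bounded $\nu_1$. Since $\int\Gamma'=\int u\Gamma'=0$, we have $\nu_1=O(|\rho|^{-p-2})$ at infinity. Hence $|\nu_1(\rho/\sigma_j)|\le C\nu_0(\rho)$.

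Since $\sum g_j\sigma_j^{-p}\le C\sum j\sigma_j^{2/3}$ is small, the density

$$\nu(\rho)=\tfrac12\nu_0(\rho)+\sum g_j\sigma_j^{-p}\nu_1(\rho/\sigma_j)$$

lies between $0$ and $\nu_0$. On $(-1,1)$ we have $V_\nu''=\frac12+\Theta'$. So in the stated region the first two terms of (15) equal, up to a constant,

$$V_{\nu_0/2}(s+b)+V_\nu(s-b)+V_{\nu_0}(w).$$

The other terms of (15) are supplied by atoms. This gives the required representation over a finite measure space consisting of three lines and countably many atoms. Its $L_p$ space embeds isometrically in $L_p(0,1)$. The map $A$ is injective because $F$ is strictly convex. The lemma is proved.

Put $M(b)=|b|+|R(0,b)|$. This is an increasing function of $|b|$.

**Lemma 4.** *Let $\eta$ be small and $j_0$ large. If $0<s\le1$ and $|a|\le(3s)^q$, then the root $b$ of $F_b(s,a,b)=0$ satisfies $M(b)\le s/20$.*

Proof. By monotonicity of the $\psi_j$ and (14),

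$$|b|\le|B(a,b)-B(a,0)|\le C\eta s^{p'/2}+|\Theta(s-b)|.$$

Since $|\Theta(u)|\le\eta|u|$, this gives $|b|\le C\eta s$. If $\Theta(s-b)=0$, it also gives $|b|\le Cs^{p'/2}$, and then $|R(0,b)|\le C\eta s$ by (14).

Otherwise $p=4/3$, $s\asymp\sigma_j$ for some $j\ge j_0$, and $|b|\le Cj\sigma_j^2$. Estimate the terms of $R(0,b)$ by (12), taking $\lambda=\frac12$ for indices $i\ge j$ and $\lambda=1$ for $i<j$:

$$|R(0,b)|\le Cj^{1/2}\sigma_j\sum_{i\ge j}i^{-11/6}+\frac{Cj\sigma_j^2}{\sigma_{j-1}}\le C\Big(j^{-1/3}+\frac{j\sigma_j}{\sigma_{j-1}}\Big)s .$$

This is at most $\eta s$ for large $j_0$. In both cases $M(b)\le C\eta s$, and the lemma is proved.

**Theorem 3.** *For every $1<p<2$ there exist $y,y_1,\dots,y_5\in L_p(0,1)$, with no two $y_i$ proportional, and a nonempty open set of initial points, for each of which:*

*a) if $p\le4/3$, the fourth coordinate of $P_k$ tends to $+\infty$;*

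*b) $\limsup_{k\to\infty} k^{-\theta'}|P_k-P|=\infty$ for every $\theta'<\theta$ and every $P\in\mathbb R^5$.*

*In particular, for $p\ne4/3$ the exponent of convergence or growth given by Theorem 1 cannot be lowered.*

Proof. Fix $\eta$ and $j_0$ as above, take $y$ and $A$ from Lemma 3, and put $y_i=Ad_i$, $x=\sum\alpha_id_i$. As long as descent for $F$ along the $d_i$ stays in the region of Lemma 3, it coincides with coordinate descent for $\Delta$, by strict convexity on each line. Choose $s_0<\frac12$ so that $4(3s)^q\le s/100$ for $0<s\le s_0$. Let $K$ be the set

$$0<s<s_0,\qquad0<a<(3s)^q,\qquad M(b)<s/10,\qquad w=0.$$

*One cycle maps $K$ into itself.* Let $s$ denote the value at the start of the cycle. At points with $|s'-s|\le s/100$, $|a'|\le(3s)^q$ and $M(b')\le s/10$, estimate (13) gives

$$|F_s-s|+|F_a-\varphi(a')|<s/2 .$$

Steps 1 and 3 solve $F_a+F_s=0$ and $F_a-F_s=0$, respectively. Comparing signs, we see that step 1 ends with $-(2s)^q\le a\le-(s/2)^q$. Step 2 moves $b$ to the root of $F_b$, so $M(b)\le s/20$ by Lemma 4. Step 3 then ends with $(s/2)^q\le a\le(2s)^q$. In particular, $t_1$ and $t_3$ are positive and $\asymp s^q$.

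In terms of the current values of the variables, step 4 is determined by

$$t_4=F_b(s,a,b-t_4).\tag{16}$$

Since $F_b$ increases in $b$, the new value of $b$ lies between the old one and the current root of $F_b$. By Lemma 4 the bound on $M(b)$ is preserved. Step 5 restores $w=0$. Thus the new point lies in $K$, and the whole cycle stays in the region of Lemma 3.

Each step is a continuous map, every cycle ends in $\{w=0\}$, and $K$ is open in that hyperplane. Hence all points of some open neighborhood of $K$ in $\mathbb R^4$ enter $K$ after one cycle without leaving the region. We take the preimage of this neighborhood in $\mathbb R^5$ as the set of initial points. For $k\ge1$,

$$s_k-s_{k+1}=t_1+t_3\asymp s_k^q,\qquad\text{and hence}\qquad s_k\asymp k^{-1/(q-1)}.\tag{17}$$

*The total decrease of $\alpha_4$ is finite.* After step 2 we have $F_b=0$. Step 3 does not decrease $B$ and changes $\Theta$ by at most $\eta t_3$, so afterwards $F_b\ge-t_3$. By (16), $t_4$ lies between $0$ and this value of $F_b$. Thus $t_4\ge-t_3$, and the sum of the $t_3$ over all cycles starting in $K$ is at most $s_0$.

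*The increase of $\alpha_4$ on the $j$-th scale.* Let $j$ be large, and consider a cycle with $\sigma_j\le s_k\le2\sigma_j$. Throughout this cycle, $\Theta(s-b)=g_j=B(0,b_j)$. After step 2 we have $B(a,b)=B(0,b_j)$ with $a<0$, so $b\ge b_j$. After step 3 we have $a>0$, $a\asymp\tau_j$ and $F_b\ge0$. Thus $t=t_4\ge0$, and (16) gives $t\ge B(a,b_j-t)-B(0,b_j)$. This means that

$$2t\ge\sum_i\varepsilon_i\big[\psi_i(\varepsilon_ib_j+a-\varepsilon_it)-\psi_i(\varepsilon_ib_j)\big].\tag{18}$$

We claim that

$$t\ge c\,\kappa_jj^{-2}\tau_j^{p/2}.\tag{19}$$

If $\varepsilon_jt>a/2$, then $t\ge c\tau_j^{p/2}/\kappa_j$, and (19) holds because $\kappa_j\le j$.

Suppose $\varepsilon_jt\le a/2$. The terms of (18) with $i>j$ are nonnegative, since $\varepsilon_i\le\varepsilon_j$. Since $\varepsilon_jb_j-\rho_j=-\tau_j$, the term with $i=j$ is at least

$$\varepsilon_jj^{-2}\big[\varphi(a/2-\tau_j)-\varphi(-\tau_j)\big]\ge c\,\kappa_jj^{-2}\tau_j^{p/2}.$$

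For $i<j$, note that $b_j+t\le Cj\tau_j^{p/2}$, $\tau_j=\tau_{j-1}^{\,j}$ and $\rho_i\ge\tau_{j-1}$. Hence $\varepsilon_i(b_j+t)\le\rho_i/2$ for large $j$. Drop $a$ by monotonicity and use the bound for $\psi_i'$. By (14), these terms sum to at least

$$-Ct\sum_i i^{-2}\varepsilon_i^2\rho_i^{p-2}\ge-Ct .$$

This proves (19).

Put $k_j=\tau_j^{p-2}=\sigma_j^{1-q}$. By (17), the cycles just considered are consecutive, their number is $\asymp k_j$, and their indices are $\asymp k_j$. During them $\alpha_4$ increases by at least

$$c\,\kappa_jj^{-2}\tau_j^{p/2}k_j=c\,\kappa_jj^{-2}k_j^{\theta}.\tag{20}$$

Since $j^2=k_j^{o(1)}$, this proves b). For $p<4/3$ the quantities (20) tend to infinity. For $p=4/3$ they equal $c/j$, and their sum diverges. Since the total decrease of $\alpha_4$ is finite, a) follows. The theorem is proved.

Remark 2. In these examples the residuals converge to the optimal one and $\ell_k\to0$. For $p\le4/3$ the points $P_k$ nevertheless recede to infinity in the direction $(0,1,0,1,1)$, which corresponds to the only linear relation in the system, $y_2+y_4+y_5=0$.
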